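\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Persistent Sampling:\\ The Worst-Case Bias of the Evidence and Its Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Persistent sampling} (PS) modifies \emph{sequential Monte Carlo} (SMC) by resampling from the particles of all earlier iterations, which biases the evidence estimate. We determine how large this bias can be when the $T$ temperatures and the Markov kernels are fixed in advance, the setting in which SMC is unbiased. The expected estimate never exceeds $2^{T-2}$ times the evidence. As the number $N$ of particles per iteration grows, this bound is attained up to a factor of four, by finite models that depend on $N$ and have very large likelihood ratios. On such models PS can overestimate by a factor of order $2^T$ with probability close to one. A factor exponential in $T$ remains when each move is an exact draw with any fixed probability below one. We also construct one model for each large $T$ on which the following holds with high probability for every $N\le e^{c\sqrt T}$. SMC is exponentially accurate, whereas PS overestimates the evidence exponentially and concentrates on a state of exponentially small posterior probability, with an effective sample size of at least $N/2$ throughout. Finally, we give a change of weights that makes PS exactly unbiased. For a bounded likelihood and fixed $T$, the modified algorithm obeys the same central limit theorem as PS, at a relative extra cost that vanishes with $N$.
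\end{abstract}

\section{Introduction}

\emph{Sequential Monte Carlo} (SMC) samplers carry a population of particles from the prior to the posterior through a sequence of tempered distributions, and estimate the model evidence $\Z$ along the way \citep{neal,ddj}. When the temperatures and kernels are fixed in advance, the estimate is unbiased \citep{delmoral}. By Markov's inequality it then exceeds $x\Z$ with probability at most $1/x$, for every model and every number of particles. A poorly tuned run may miss most of the evidence, but it is very unlikely to report far too much. This one-sided guarantee allows SMC output to be used as a stochastic lower bound \citep{grosse}.

\emph{Persistent sampling} (PS), introduced by \citet{ks}, keeps every generation of $N$ particles and weights the whole collection as a sample from the mixture of the past targets. It performs very well in their experiments. The mixture involves estimated normalizing constants, so unbiasedness is lost even with fixed temperatures and kernels. Theorem~3 of that paper bounds the relative bias by a term of order $1/N$ with a model-dependent constant, and the bias is presented as the price of a lower variance. This leaves two questions: how much of the one-sided guarantee survives, and whether the price has to be paid.

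We answer both for fixed temperatures and kernels. With $T$ temperatures, the PS estimate has mean at most $2^{T-2}\Z$ on every model. For large $N$ this is sharp up to a factor of four, and overestimation of order $2^T$ can occur with probability close to one. If each move is an exact draw with probability $1-\rho$, a factor of order $\rho^2(1+\rho)^T$ is still possible. These examples depend on $N$. A second example, which works simultaneously for all $N\le e^{c\sqrt T}$, shows that PS can report a false mode and an exponentially inflated evidence while its effective sample size stays at least $N/2$. Standard SMC solves that example with one particle. Both constructions are finite models with very large likelihood ratios and specially designed kernels. On the positive side, a small change to the weights makes PS exactly unbiased and, for bounded likelihoods, leaves its asymptotic variance unchanged.

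Mixture weights originate with \citet{veach}, who observed that any fixed partition of unity gives an unbiased combination of importance samplers. Our correction uses that observation. \citet{nguyen} apply mixture weights to SMC output after the run. Adaptive multiple importance sampling \citep{amis} uses them during the run, and the dependence this creates is a known obstacle to its analysis \citep{marin}. Waste-free SMC \citep{dau} also enlarges the resampling pool but remains unbiased; finite-sample bounds for it and for standard SMC are given by \citet{lefay}. Freezing adaptive quantities with a pilot run is standard \citep[e.g.][Remark~1]{salomone}. Our central limit argument follows the induction of \citet{chopin}, and its conclusion parallels results of \citet{beskos} for adaptive kernels. The idea behind the lower bounds comes from thermodynamics. Unbiasedness of annealing is the equality of \citet{jarzynski}, and \citet{sagawa} show that feedback changes its right-hand side, from $1$ to $2$ in the case of Szilard's engine. We show that the PS weights, with no external control, can supply this factor of two at nearly every iteration. We know of no earlier lower bound, or model-free upper bound, on the bias of PS.

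Section~\ref{sec:background} defines the two algorithms. Section~\ref{sec:method} introduces the modified weights and states the main theorems. Section~\ref{sec:examples} constructs the examples, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~A.

\section{Background}\label{sec:background}

Let $\pi$ be a prior on a space $\Theta$ and $\Lk:\Theta\to(0,\infty)$ a likelihood. We write $\nu(f)$ for the integral of $f$ against a measure $\nu$, and assume that the evidence $\Z=\pi(\Lk)$ is finite. Given temperatures $0=\beta_1\le\dots\le\beta_T=1$, put
\[
\gamma_t=\Lk^{\beta_t},\qquad \Z_t=\pi(\gamma_t),\qquad p_t=\gamma_t\pi/\Z_t ,
\]
so that $p_T$ is the posterior. Let $\K_t$ be a Markov kernel that leaves $p_t$ invariant. A \emph{model} consists of the prior, the likelihood, the temperatures and the kernels, all non-random. Resampling is multinomial throughout. Every algorithm starts with $\hZ_1=1$ and a first generation $\theta_1^1,\dots,\theta_1^N$ drawn independently from $\pi$.

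\subsection{Sequential Monte Carlo}

At iteration $t\ge2$, SMC resamples generation $t-1$ with weights proportional to $\gamma_t/\gamma_{t-1}$ and moves the selected particles with $\K_t$. Its evidence estimate is
\[
\hZ_T^{\rm SMC}=\prod_{t=2}^T\frac1N\sum_{i=1}^N\frac{\gamma_t}{\gamma_{t-1}}(\theta_{t-1}^i),
\qquad \E\,\hZ_T^{\rm SMC}=\Z .
\]

\subsection{Persistent Sampling}

It is convenient to describe PS through a weighted measure $G_t$ that estimates the prior. Define
\begin{equation}\label{eq:ps}
Q_t=\sum_{s=1}^t\frac{\gamma_s}{\hZ_s},\qquad
G_t(f)=\frac1N\sum_{s=1}^t\sum_{i=1}^N\frac{f(\theta_s^i)}{Q_t(\theta_s^i)} .
\end{equation}
At iteration $t\ge2$, PS computes
\begin{equation}\label{eq:step}
\hZ_t=G_{t-1}(\gamma_t),\qquad \hat p_t(f)=G_{t-1}(\gamma_tf)/\hZ_t ,
\end{equation}
and draws generation $t$ as $N$ conditionally independent points from $\hat p_t\K_t$. This is Algorithm~2 of \citet{ks} with a fixed schedule. The outputs are $\hZ_T$ and the posterior approximation $\hat p_T$.

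We call the particles of generations $1,\dots,t-1$ the \emph{stored} particles at iteration $t$. The effective sample size $\mathrm{ESS}_t$ is the reciprocal of the sum of their squared weights in $\hat p_t$.

\section{Method}\label{sec:method}

\subsection{Persistent Sampling with Reference Constants}

We embed PS in a family of algorithms. Let $c_1=1$, and let $c_t$ be a positive number that is known before generation $t$ is drawn. Replace Eq.~\ref{eq:ps} by
\begin{equation}\label{eq:ref}
Q_t=\sum_{s=1}^t\frac{\gamma_s}{c_s},\qquad
G_t(f)=\frac1N\sum_{s=1}^t\frac{\hZ_s}{c_s}\sum_{i=1}^N\frac{f(\theta_s^i)}{Q_t(\theta_s^i)} .
\end{equation}
Eq.~\ref{eq:step}, the resampling and the moves are unchanged, and the weights still use only cached likelihood values. The choice $c_t=\hZ_t$ gives PS. When all the $c_t$ are chosen before the run, deterministically or by an independent pilot run, we call the algorithm \emph{unbiased persistent sampling} (UPS).

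The factor $\hZ_s/c_s$ is needed. Without it, and with exact moves, $\hZ_t$ would have mean $\pi\big(\gamma_tQ_{t-1}^{-1}\sum_{s<t}\gamma_s/\Z_s\big)$ for given constants, which in general differs from $\Z_t$.

Put $a_t=\gamma_t/(c_tQ_t)\in(0,1]$. Since $1/Q_t=(1-a_t)/Q_{t-1}$ for $t\ge2$, every member of the family satisfies
\begin{equation}\label{eq:rec}
G_t(f)=G_{t-1}\big((1-a_t)f\big)+\frac{\hZ_t}{N}\sum_{i=1}^N\frac{a_tf}{\gamma_t}(\theta_t^i).
\end{equation}

\medskip\noindent\textbf{Interpretation:} Mass can be found at a state $y$ after iteration $t$ in two ways. It may have stayed there, with factor $1-a_t(y)$, or it may have arrived by a move, with factor $a_t(y)$. In UPS these factors are fixed and sum to one. In PS they depend on the run. The arrival factor is close to one in runs where $y$ has a much higher likelihood than every stored particle. The staying factor can be close to one in other runs, where $y$ is already occupied. Both routes can therefore be counted almost in full.

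\subsection{Bias Magnitude}

In this subsection $\hZ_T$ is the estimate of PS.

\subsubsection{Upper Bound}

\begin{theorem}[Model-free upper bound]\label{thm:upper}
For every model with $T\ge2$ and every $N\ge1$, we have $\E\,\hZ_T\le2^{T-2}\Z$.
\end{theorem}

\subsubsection{Lower Bound}

\begin{theorem}[Exponential overestimation]\label{thm:lower}
Let $T\ge4$, $\rho\in(0,1]$, $\mu>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $N$ there is a finite model, depending on $N$, such that
\[
\Prob\Big(\hZ_T\ge(1-\varepsilon)\,\frac{\rho^2(1+\rho)^{T-4}}{\mu}\,\Z\Big)\ge1-e^{-\mu}-\varepsilon .
\]
Its temperatures are equally spaced, and its kernels are $\K_t=\rho R_t+(1-\rho)p_t$, where $R_t$ is reversible with respect to $p_t$.
\end{theorem}

\begin{corollary}[Worst case]\label{cor}
Let $T\ge4$ and $x>0$. With suprema over all models with $T$ temperatures,
\begin{align*}
2^{T-4}&\le\liminf_{N\to\infty}\ \sup\ \E\,\hZ_T/\Z\le2^{T-2},\\
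1-e^{-1/(16x)}&\le\liminf_{N\to\infty}\ \sup\ \Prob\big(\hZ_T\ge x2^T\Z\big)\le\frac1{4x}.
\end{align*}
The upper bounds hold for each $N$.
\end{corollary}

\noindent\textbf{Interpretation:} To obtain a stochastic lower bound on $\log\Z$ that is valid for all models by shifting $\log\hZ_T$, one must subtract $T\log2-O(1)$, however large $N$ is. Fast mixing does not remove the exponential growth. The kernels of Theorem~\ref{thm:lower} satisfy $\sup_\theta\|\K_t^j(\theta,\cdot)-p_t\|_{TV}\le\rho^j$, and for $\rho<1$ the models meet Conditions~1--4 of \citet{ks}. There is no conflict with a bias of order $1/N$ for a fixed model, because the likelihood ratios here grow with $N$.

\subsubsection{Comparison with SMC}

The next example uses one model for a whole range of $N$, starting at $N=1$, and its weights never degenerate.

\begin{theorem}[A false mode]\label{thm:mode}
Let $m\ge10$ and $T\ge2m^2$ be integers, and let $\eta\in(0,1)$. There is a finite model with equally spaced temperatures and reversible, uniformly ergodic kernels, having distinct states $z$ and $w^*$ with $p_T(z)\ge1-\eta$, for which the following holds. For every $N$, each of these events has probability at least $1-N^2(2/3)^m$:
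\begin{enumerate}
\item[(a)] SMC ends with all its particles at $z$, and $|\hZ_T^{\rm SMC}/\Z-1|\le\eta$.
\item[(b)] PS has $\mathrm{ESS}_t\ge N/2$ for $2\le t\le T$, ends with $\hat p_T(w^*)\ge1-\eta$, and returns
\[
\hZ_T\ge\eta\,7^{-m^2}(3/2)^T\,\Z .
\]
\end{enumerate}
\end{theorem}

For example, let $T$ be large and take $m=\lfloor\sqrt T/5\rfloor$ and $\eta=e^{-T/10}$. For every $N\le(3/2)^{m/4}$, each event has probability at least $1-(2/3)^{m/2}$. SMC then has relative error at most $e^{-T/10}$. PS overestimates the evidence by at least $e^{T/5}$ and puts almost all its weight on a state of posterior probability at most $e^{-T/10}$. We have not optimized the constants.

\subsection{Unbiasedness and Variance}

Let $\bar Q_t=\sum_{s\le t}\gamma_s/\Z_s$ and $\bar a_t=\gamma_t/(\Z_t\bar Q_t)$ be the values of $Q_t$ and $a_t$ at the true constants. For a bounded function $\varphi$, define backwards in time
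\begin{equation}\label{eq:back}
f_{T-1}=\Lk\varphi,\qquad f_{t-1}=(1-\bar a_t)f_t+\gamma_t\,\K_t(\bar a_tf_t/\gamma_t).
\end{equation}

\begin{theorem}[Removal of the bias]\label{thm:ups}
\leavevmode
\begin{enumerate}
\item[(a)] For every model, every $N$ and every bounded $\varphi$, UPS satisfies $\E[\hZ_T\,\hat p_T(\varphi)]=\Z\,p_T(\varphi)$. In particular $\E\,\hZ_T=\Z$.
\item[(b)] Fix a model satisfying Condition~\ref{c:bounded} below. Then PS, and UPS under Condition~\ref{c:pilot}, both satisfy
\[
\sqrt N\big(\hZ_T\,\hat p_T(\varphi)-\Z\,p_T(\varphi)\big)\ \xrightarrow{d}\
\mathcal N\Big(0,\ \sum_{t=1}^{T-1}\Var_{p_t}\big(f_t/\bar Q_t\big)\Big)
\qquad\text{as }N\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{condition}[Bounded likelihood]\label{c:bounded}
$\sup_\theta\Lk(\theta)<\infty$.
\end{condition}

\begin{condition}[Pilot accuracy]\label{c:pilot}
$c_t-\Z_t=o_P(N^{-1/4})$ for every $t<T$.
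\end{condition}

Taking $\varphi=1$ shows that the two evidence estimates have the same limit law. Centring $\varphi$ and dividing by $\hZ_T$ gives the same conclusion for posterior means. Part (b) also applies to the intermediate estimates $\hZ_t$ of PS, so a pilot run of PS with $\lceil N^{2/3}\rceil$ particles satisfies Condition~\ref{c:pilot}. Exact unbiasedness therefore costs a fraction of about $N^{-1/3}$ in extra likelihood evaluations, and nothing in asymptotic variance. The formula also describes, to first order in $1/N$, how imperfect moves affect the variance of PS, a question raised in the discussion of \citet{ks}.

\section{Examples}\label{sec:examples}

All the examples use $\beta_t=(t-1)/(T-1)$. We call $\lambda=\Lk^{1/(T-1)}$ the \emph{level}, so that $\gamma_t=\lambda^{t-1}$. A finite model is specified by its levels and by unnormalized prior masses $u$. Then $p_t$ is proportional to
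\[
M_t(x)=u(x)\lambda(x)^{t-1}.
\]
Swapping $x$ and $y$ is reversible at iteration $t$ exactly when $M_t(x)=M_t(y)$. In the descriptions of moves, states that are not mentioned stay where they are.

\subsection{Gaussian Target}

We begin with an elementary case in which the mean can be computed. It shows that a large upward bias does not require special kernels.

\begin{proposition}[Exact moves]\label{prop}
Let $T\ge2$, $\pi=\mathcal N(0,1)$, $\lambda(\theta)=e^{b\theta}$ and $\K_t(\theta,\cdot)=p_t$. For every $N\ge1$, PS satisfies
\[
\lim_{b\to\infty}\E\,\hZ_T/\Z=\Big(1+\frac1{N+1}\Big)^{T-2}.
\]
\end{proposition}

This mean is carried by rare runs. The next two models make overestimation typical and remove the dependence of its rate on $N$.

\subsection{Two Hypercubes}\label{sec:cubes}

This is the model of Theorem~\ref{thm:lower}. It has a small parameter $\delta\in(0,1)$ and a large parameter $B$, and we assume $N>\mu$. Let $J=\{3,\dots,T-2\}$ and $n=T-4$. For $j\in J$ and $S\subseteq J$ put
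\[
b_j=B^{2^j},\qquad q(S)=\frac{\rho^{\,n-|S|}}{(1+\rho)^n},
\]
so that $q$ is a probability distribution on subsets of $J$. The states are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
State & Prior mass $u$ & Level $\lambda$\\
\midrule
upper cube $v_S$ & $B^{-1}\prod_{j\in S}b_j^{1-j}$ & $B\prod_{j\in S}b_j$\\[3pt]
lower cube $w_S$ & $u(v_S)/\delta$ & $\delta\lambda(v_S)$\\[3pt]
seed $e_S$ & $\mu q(S)/N$ & $2M_2(v_S)/u(e_S)$\\[3pt]
background $o$ & $1-\mu/N$ & $B^{-1}\min_S\lambda(e_S)$\\[3pt]
final state $\star$ & $(\delta/B)^{T-2}u(w_J)$ & $B\lambda(v_J)$\\
\bottomrule
\end{tabular}
\end{center}
Direct substitution gives
\begin{equation}\label{eq:masses}
\begin{gathered}
M_t(v_S)=B^{t-2}\prod_{j\in S}b_j^{t-j},\qquad M_t(w_S)=\delta^{t-2}M_t(v_S),\\
M_t(\star)=(B/\delta)^{t-T+1}M_t(w_J).
\end{gathered}
\end{equation}
The kernels are $\K_t=\rho R_t+(1-\rho)p_t$, where:
\begin{itemize}
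\item $R_2$ sends $e_S$ to $v_S$ or $w_S$ with probability $1/2$ each, and sends both back to $e_S$;
\item for $t\in J$, $R_t$ swaps $v_S\leftrightarrow v_{S\triangle\{t\}}$ and $w_S\leftrightarrow w_{S\triangle\{t\}}$;
\item $R_{T-1}$ swaps $w_J\leftrightarrow\star$, and $R_T$ is the identity.
\end{itemize}
Each $R_t$ is reversible, by Eq.~\ref{eq:masses} and the identity $M_2(e_S)=2M_2(v_S)$.

In a typical run with $\mu$ large, one seed $e_S$ founds the population. PS then climbs both cubes, adding each missing element of $J$ and ignoring moves that would remove one. The upper cube absorbs almost all the resampling, so particles in the lower cube lose almost no weight by staying. All $2^n$ starting labels thus lead to the same final state.

\subsection{A False Mode}\label{sec:mode}

This is the model of Theorem~\ref{thm:mode}. Again $B$ is a large parameter. Put
\[
k=m^2,\qquad n=T-k-6\ge m,\qquad\tau=k+5,\qquad H=k+4+n^2 .
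\]
Labels are subsets $S$ of $[n]=\{1,\dots,n\}$. Let $q(S)=2^{n-|S|}/3^n$, so that under $q$ each element is present independently with probability $1/3$, and let $\sigma(S)=\sum_{j\in S}j$. For $1\le i\le k$, put $\phi_i(S)=4$ if $\lceil i/m\rceil\in S$ and $\phi_i(S)=1$ otherwise. Let $\phi_0=1$ and $\Phi=\prod_{i=1}^k\phi_i$.

The states are $o$, $y$, $z$ and, for each label, $x_S^0,\dots,x_S^k$, $e_S$ and $w_S$. Their levels are
\begin{gather*}
\lambda(o)=1,\qquad\lambda(y)=B^2,\qquad\lambda(x_S^i)=B^{i+3}\phi_i(S),\\
\lambda(e_S)=\frac{B^{H-\sigma(S)}}{q(S)\Phi(S)},\qquad\lambda(w_S)=B^{H+1+|S|},
\end{gather*}
with $\lambda(z)$ specified below. The power of $B$ increases strictly along $o,x_S^0,\dots,x_S^k,e_S,w_S$. The moves are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Iteration & Move\\
\midrule
$2$ & $o\to x_S^0$ with probability $q(S)$, and $x_S^0\to o$\\
$3$ & $x_S^0\to y$, and $y\to x_S^0$ with probability $q(S)$\\
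$i+3$, for $1\le i\le k$ & $x_S^{i-1}\leftrightarrow x_S^i$\\
$k+4$ & $x_S^k\leftrightarrow e_S$\\
$\tau$ & $e_S\leftrightarrow w_S$\\
$\tau+j$, for $1\le j\le n$ & $w_S\leftrightarrow w_{S\triangle\{j\}}$\\
$T-1=\tau+n$, in addition & $y\leftrightarrow z$\\
\bottomrule
\end{tabular}
\end{center}
Set $u(o)=1$. Give every other state the prior mass that makes detailed balance hold in the first row where it appears. Multiplying levels along the rows gives $M_2(x_S^0)=q(S)$, $M_t(y)=B^{2t-3}$ and
\begin{equation}\label{eq:cube}
M_{\tau+j}(w_S)=A\,B^{H+j(H+1)+j|S|-\sigma(S)},\qquad A=B^6\prod_{i=1}^kB^{i+3}.
\end{equation}
The exponent is unchanged when $S$ is replaced by $S\triangle\{j\}$, so the moves within the cube are reversible too.

Let $w^*=w_{[n]}$. Taking $j=n+1$ in Eq.~\ref{eq:cube} gives
\begin{equation}\label{eq:wstar}
M_T(w^*)=A\,B^{H+(n+1)(H+1)+n(n+1)/2}\ge B^{3(T-2)}.
\end{equation}
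Finally, choose $\lambda(z)$ so that $M_T(z)=\lambda(z)B^{2T-5}$ equals $(2/\eta-1)M_T(w^*)$. Then $\lambda(z)\ge B^{T-1}$. A small perturbation at the end of the proof makes the kernels uniformly ergodic.

The two algorithms separate at iteration $3$. SMC follows the downward move to $y$ and eventually reaches $z$. PS continues from its stored particles at the states $x_S^0$. Gentle selection then leaves a single label, from which PS climbs the cube to $w^*$.

\section{Discussion}\label{sec:discussion}

With fixed temperatures and kernels, the worst-case relative bias of PS is of exact order $2^T$, and the error can appear in most runs. The dependence on the likelihood in the bias bound of \citet{ks} is therefore unavoidable, even for rapidly mixing kernels. The bias is nevertheless not needed for the asymptotic variance of PS. Eq.~\ref{eq:ref} removes it and restores the one-sided guarantee of SMC.

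The results have several limitations. The examples are worst cases with extreme likelihood ratios, and they do not contradict the good behaviour reported on standard benchmarks. We have not analysed the adaptive choice of temperatures. That choice biases SMC as well, and fixing the schedule isolates the bias due to persistence. The effective sample size guaranteed in Theorem~\ref{thm:mode} is $N/2$, whereas the experiments of \citet{ks} maintain $3N$. Unbiasedness does not make UPS accurate on every model, and Theorem~\ref{thm:ups}(b) compares it with PS only for a fixed model and large $N$.

Two questions remain open. We do not know whether $1+\rho$ is the largest possible growth factor when $\rho<1$. Nor do we know whether PS can overestimate exponentially with high probability when every move is exact, since Proposition~\ref{prop} concerns only the mean.

\section*{Appendix A\quad Proofs}

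Let $\F_t$ be generated by generations $1,\dots,t$ and by the pilot run, if there is one. Then $\hZ_t$, $\hat p_t$ and $a_t$ are $\F_{t-1}$-measurable. Define
\[
\mathcal A_tf=(1-a_t)f+\gamma_t\K_t(a_tf/\gamma_t).
\]
Eq.~\ref{eq:rec} and the invariance of $p_t$ give, respectively,
\begin{equation}\label{eq:cond}
\E[G_t(f)\mid\F_{t-1}]=G_{t-1}(\mathcal A_tf),\qquad\pi(\mathcal A_tf)=\pi(f).
\end{equation}

\subsection*{A.1 Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that $\E\,G_t(f)\le2^{t-1}\pi(f)$ for all non-random $f\ge0$. For $t=1$ there is equality. For $t\ge2$, the random function $\mathcal A_tf$ is at most the non-random function $g=f+\gamma_t\K_t(f/\gamma_t)$, and $\pi(g)=2\pi(f)$ by invariance. Eq.~\ref{eq:cond} gives $\E\,G_t(f)\le\E\,G_{t-1}(g)$, which completes the induction. Now take $t=T-1$ and $f=\Lk$.
\end{proof}

\subsection*{A.2 Properties of the Weights}

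Consider PS with equally spaced temperatures. For $2\le t\le T$ put $r_t=\gamma_t/(\hZ_tQ_{t-1})$, so that a stored particle at $x$ has weight $r_t(x)/N$ in $\hat p_t$. On a finite space, let $D_t(x)=G_t(\{x\})/\pi(x)$.

\begin{lemma}\label{lem}
\leavevmode
\begin{enumerate}
\item[(a)] The values of $r_t$ at the stored particles sum to $N$. Also $a_t=r_t/(1+r_t)$, and $r_{t+1}=\lambda a_t\hZ_t/\hZ_{t+1}$ for $t<T$.
\item[(b)] If $\lambda(x)=h\lambda(y)$ with $h\le1$, then $h^Tr_t(y)\le r_t(x)\le h\,r_t(y)$.
\item[(c)] If $\ell$ is the highest stored level and $\lambda(y)\ge\ell$, then $r_t(y)\ge\lambda(y)/(T\ell)$.
\item[(d)] On a finite space, $D_t(x)\ge D_{t-1}(x)/(1+r_t(x))$. If $\K_t$ is reversible and generation $t$ has at least $sN\hat p_t(x)\K_t(x,y)$ particles at $y$, then
\[
D_t(y)\ge s\,a_t(y)\,\K_t(y,x)\,D_{t-1}(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. For (b), write $1/r_t=\hZ_t\sum_{s<t}\lambda^{s-t}/\hZ_s$ and note that $1\le t-s\le T$. For (c), there are fewer than $TN$ stored particles, so by (a) and (b) a highest one has $r_t\ge1/T$. Now apply (b) again.

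The first claim in (d) comes from the first term of Eq.~\ref{eq:rec}. The second term gives
\[
G_t(\{y\})\ge s\,a_t(y)\,G_{t-1}(\{x\})\,\frac{\gamma_t(x)\K_t(x,y)}{\gamma_t(y)} .
\]
Divide by $\pi(y)$ and use $\pi(x)\gamma_t(x)\K_t(x,y)=\pi(y)\gamma_t(y)\K_t(y,x)$.
\end{proof}

\subsection*{A.3 Gaussian Target}

\begin{proof}[Proof of Proposition~\ref{prop}]
All particles are independent, with $\theta_s^i\sim p_s=\mathcal N((s-1)b,1)$. Put $\omega_{s,t}=a_s\prod_{s<v<t}(1-a_v)$, where $a_1=1$. Unrolling Eq.~\ref{eq:rec} gives
\[
\frac{\hZ_t}{\Z_t}=\sum_{s<t}\frac{\hZ_s}{\Z_s}\,\frac1N\sum_{i=1}^N\omega_{s,t}(\theta_s^i)\,\frac{dp_t}{dp_s}(\theta_s^i).
\]
Iterate this identity, and use exchangeability within each generation, to obtain
\[
\E\frac{\hZ_T}{\Z}=\sum_{l\ge1}\ \sum_{1=t_0<\dots<t_l=T}\E^*\prod_{j=0}^{l-1}\omega_{t_j,t_{j+1}}(\theta_{t_j}^1).
\]
Under $\E^*$ the particles are still independent, each marked particle $\theta_{t_j}^1$ has law $p_{t_{j+1}}$, and the other laws are unchanged.

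With probability tending to one, every particle lies within $b/3$ of its mean. The level of $\theta_{t_j}^1$ then exceeds that of every other particle born before iteration $t_{j+1}$ by a factor of at least $e^{b^2/3}$. By Lemma~\ref{lem}(a)--(c), at this particle $a_{t_j}\to1$, and $r_v\to N$ for $t_j<v<t_{j+1}$. By bounded convergence, each index of $\{2,\dots,T-1\}$ that the chain omits contributes a factor $1/(N+1)$, and each index that it includes contributes $1$. Summing over chains proves the claim.
\end{proof}

\subsection*{A.4 Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\xi\in(0,1/2)$ with $(1-\xi)^{T-1}\ge1-\varepsilon$, and use the model of Section~\ref{sec:cubes} with $\delta=\rho\xi/(4T)$. We write $o(1)$ for quantities that vanish as $B\to\infty$ with $N$ fixed. For fixed $N$ there are finitely many particle histories, so these limits are uniform over the histories considered.

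\medskip\noindent\textbf{The targets.}
The total mass $\sum_xu(x)$ is at least one and tends to one. The level of $e_S$ is a constant times $B^{-\sum_{j\in S}(j-2)2^j}$. Each number $(j-2)2^j$ exceeds the sum of the earlier ones, so these exponents are distinct. In particular the seed levels are bounded in $B$, while all cube levels are at least $\delta B$.

Let $2\le t\le T-2$. By Eq.~\ref{eq:masses}, deleting an element $j>t$ from $U$ multiplies $M_t(v_U)$ and $M_t(w_U)$ by at least $B$. Also $M_t(\star)\le(\delta/B)M_t(w_J)$. Hence
\begin{equation}\label{eq:fresh}
p_t\big(\{\star\}\cup\{v_U,w_U:U\not\subseteq\{3,\dots,t\}\}\big)=o(1).
\end{equation}
At the last temperature, $M_T(\star)=B\delta^{T-3}M_T(v_J)$, and $v_J$ has the largest mass among the other states for large $B$. Therefore $p_T(\star)=1-o(1)$.

\medskip\noindent\textbf{The first generation.}
With probability $1-(1-\mu/N)^N+o(1)\ge1-e^{-\mu}+o(1)$, generation $1$ contains at least one seed and otherwise only copies of $o$. Condition on such a generation, and let $e_S$ be its highest seed. Then $\hat p_2(e_S)=1-o(1)$ and
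\[
D_1(e_S)\ge\frac1{N\pi(e_S)}\ge\frac1{\mu q(S)} .
\]

\medskip\noindent\textbf{Inductive hypothesis.}
Put $S_t=S\cup\{3,\dots,t\}$, with $S_2=S$. Put $\kappa_2=\rho/4$ and $\kappa_t=\kappa_{t-1}\rho\delta^T/(2T)$. For $2\le t\le T-2$ we establish the following statements about generations $1,\dots,t$.
\begin{enumerate}
\item[(i)] Every particle is at $o$, at a seed, or at $v_U$ or $w_U$ with $U\subseteq S_t$.
\item[(ii)] At least $\rho N/4$ particles are at $v_{S_t}$, and at least $\kappa_tN$ are at $w_{S_t}$.
\item[(iii)] $D_t(w_{S_t})\ge(1-\xi)^{t-1}\rho^{1+|S_t\setminus S|}/(\mu q(S))$.
\end{enumerate}
Given the past, the number of new particles at a given state is binomial. If its success probability is at least $p$, Chebyshev's inequality shows that it is at least $(1-\xi/2)Np$, except with probability at most $4/(\xi^2Np)$. We use this at most $2T$ times, always with $p\ge\kappa_{T-1}$, and discard the exceptional events.

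\medskip\noindent\textbf{Base case.}
With probability $1-o(1)$ every parent at iteration $2$ is at $e_S$. Together with Eq.~\ref{eq:fresh}, this gives (i). Both $\K_2(e_S,v_S)$ and $\K_2(e_S,w_S)$ are at least $\rho/2$, so the binomial estimate gives (ii). Lemma~\ref{lem}(c) gives $a_2(w_S)=1-o(1)$, and $\K_2(w_S,e_S)\ge\rho$. Lemma~\ref{lem}(d) with $s=1-\xi/2$ now gives (iii) for large $B$.

\medskip\noindent\textbf{Inductive step.}
Let $3\le t\le T-1$, assume (i)--(iii) at time $t-1$, and write $v=v_{S_{t-1}}$ and $w=w_{S_{t-1}}$. By (i), for large $B$ every stored particle away from $v$ has level at most $\delta\lambda(v)$. By (ii) and Lemma~\ref{lem}(a),(c), we have $1/T\le r_t(v)\le4/\rho$. Lemma~\ref{lem}(b) then bounds $r_t$ by $4\delta/\rho=\xi/T$ at every stored particle away from $v$. Consequently
\begin{equation}\label{eq:three}
\hat p_t(v)\ge1-\xi,\qquad r_t(w)\le\xi,\qquad\hat p_t(w)\ge\kappa_{t-1}\delta^T/T,
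\end{equation}
where the last bound uses (ii) and the lower bound in Lemma~\ref{lem}(b).

Suppose that $t\in J$. The move $R_t$ changes only whether $t$ belongs to a label, and exact draws are controlled by Eq.~\ref{eq:fresh}. So (i) holds at time $t$ with probability $1-o(1)$. There are two cases for the other statements.

If $t\in S$, then $S_t=S_{t-1}$. Statement (ii) persists because no particle is deleted. Statement (iii) follows from the first part of Lemma~\ref{lem}(d) and $r_t(w)\le\xi$.

If $t\notin S$, then $\K_t$ moves $v$ to $v_{S_t}$, and $w$ to $w_{S_t}$, each with probability at least $\rho$. Eq.~\ref{eq:three} and the binomial estimate give (ii). Since $\lambda(w_{S_t})/\lambda(v)=\delta b_t\to\infty$, Lemma~\ref{lem}(c) gives $a_t(w_{S_t})=1-o(1)$. Lemma~\ref{lem}(d) then gives $D_t(w_{S_t})\ge(1-\xi)\rho D_{t-1}(w)$, which is (iii).

\medskip\noindent\textbf{The last move.}
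For $t=T-1$ we have $w=w_J$. The argument of the second case applies with $\star$ in place of $w_{S_t}$, because $\lambda(\star)/\lambda(v_J)=B$. It yields
\[
D_{T-1}(\star)\ge(1-\xi)^{T-2}\frac{\rho^{2+n-|S|}}{\mu q(S)}=(1-\xi)^{T-2}\frac{\rho^2(1+\rho)^n}{\mu},
\]
whatever the label $S$. Moreover $\hZ_T/\Z\ge D_{T-1}(\star)p_T(\star)$, and $p_T(\star)\ge1-\xi$ for large $B$. The required inequality therefore holds with probability at least
\[
1-e^{-\mu}-\frac{8T}{\xi^2\kappa_{T-1}N}-o(1).
\]
Since $\xi$ and $\kappa_{T-1}$ depend on neither $N$ nor $B$, it remains to take $N$ large and then $B$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds follow from Theorem~\ref{thm:upper} and Markov's inequality. For the lower bounds, use Theorem~\ref{thm:lower} with $\rho=1$. For the mean, let $\varepsilon\to0$ and then $\mu\to0$ in $(1-\varepsilon)2^{T-4}(1-e^{-\mu}-\varepsilon)/\mu$. For the tail, take $\mu=(1-\varepsilon)/(16x)$ and let $\varepsilon\to0$.
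\end{proof}

\subsection*{A.5 A False Mode}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
Use the model of Section~\ref{sec:mode}. The theorem is vacuous for all but finitely many $N$, so it suffices to fix $N$ and let $B\to\infty$. Orders of magnitude and the symbol $\sim$ refer to this limit. The set of states and the transition probabilities do not depend on $B$.

\medskip\noindent\textbf{Prior, posterior and SMC.}
We have $u(x_S^0)=q(S)B^{-3}$ and $u(y)=B^{-1}$. Every later state is first entered from a state whose level has lower order, so its prior mass is smaller still. Hence $\sum_xu(x)\to1$ and $\pi(o)\to1$.

Each state other than $z$ and the $w_S$ has, at some iteration before $T$, a mass of the same order as that of a state whose level has higher order. Its posterior probability therefore tends to zero. Among the $w_S$, the exponent in Eq.~\ref{eq:cube} with $j=n+1$ is maximized only at $w^*$. Thus
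\begin{equation}\label{eq:post}
\frac{M_T(w^*)}{\Z}\sim p_T(w^*)\to\frac\eta2,\qquad\frac{M_T(z)}{\Z}\sim p_T(z)\to1-\frac\eta2 .
\end{equation}
With probability tending to one, generation $1$ is entirely at $o$. In that case SMC has generation $2$ at the states $x_S^0$, generations $3,\dots,T-2$ at $y$, and its last two generations at $z$. It returns $B^3B^{2(T-4)}\lambda(z)=M_T(z)$. By Eq.~\ref{eq:post}, event (a) has probability tending to one.

\medskip\noindent\textbf{Rises and falls.}
We turn to PS. Suppose that exactly $N$ particles of generations $1,\dots,t$ have levels of the highest order. Call them the \emph{leading group}, and let $\ell_t$ be their mean level. By Lemma~\ref{lem}(b), the other particles have total weight $o(1)$ in $\hat p_{t+1}$. Summing the last identity of Lemma~\ref{lem}(a) over the group gives
\[
\hZ_{t+1}\sim\frac{\hZ_t}{N}\sum_{\theta\text{ leading}}\lambda(\theta)a_t(\theta).
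\]
We need two cases.
\begin{itemize}
\item \emph{Rise.} The levels of generation $t$ have a common order, higher than all earlier ones. This generation becomes the leading group, and $a_t\to1$ on it by Lemma~\ref{lem}(c). Its weights in $\hat p_{t+1}$ are asymptotically proportional to $\lambda$, and $\hZ_{t+1}\sim\hZ_t\ell_t$.
\item \emph{Fall.} The previous leading group has a common level, and generation $t$ has levels of lower order. The group remains leading, with equal weights. On it $r_t\to1$, so $a_t\to1/2$ and $\hZ_{t+1}\sim\hZ_t\ell_t/2$.
\end{itemize}
In both cases, all parents at the next iteration are leading particles with probability tending to one.

\medskip\noindent\textbf{Selection of one label.}
In the limit, iteration $2$ is a rise that produces $N$ independent labels with law $q$. Iteration $3$ is a fall. Iteration $4$ resamples generation $2$ uniformly, and iterations $4,\dots,k+3$ are rises. For $1\le i\le k$, the labels of generation $i+4$ are drawn from those of generation $i+3$ with probabilities proportional to $\phi_i$. Each element $j\le m$ is therefore favoured by a factor of four for $m$ consecutive rounds.

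Let $X$ be the number of particles whose label contains $j$ at the start of one of these rounds. The next count $X'$ is binomial with parameters $N$ and $p=4X/(N+3X)$. Define $V(X)=(N-X)/(X+1)$ for $X\ge1$, and $V(0)=0$. For $X\ge1$, the identity $\binom Ni\frac{N-i}{i+1}=\binom N{i+1}$ gives
\[
\E[V(X')\mid X]\le\frac{1-p}{p}=\frac{N-X}{4X}\le\frac{V(X)}2 .
\]
The same contraction holds at the absorbing state $X=0$. Moreover $V\le N$ everywhere, and $V\ge1/N$ when $0<X<N$. After $m$ rounds, the probability that the population disagrees about $j$ is thus at most $N^22^{-m}$. Agreement, once reached, persists in the later rounds.

Two independent labels agree on $[m]$ with probability $(5/9)^m$. If the initial labels are pairwise different on $[m]$, and the labels of generation $k+4$ all agree there, then that generation carries a single label $S$. In the limit this fails with probability at most
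\begin{equation}\label{eq:fail}
N^2\big(m2^{-m}+(5/9)^m\big)\le0.73\,N^2(2/3)^m ,
\end{equation}
since $m(3/4)^m+(5/6)^m\le0.73$ for $m\ge10$.

\medskip\noindent\textbf{The climb.}
Work on the event that a single label $S$ remains. Iterations $k+4$ and $\tau$ are rises, to $e_S$ and to $w_S$. Put $S_j=S\cup[j]$, with $S_0=S$. By induction on $j$, the leading group after iteration $\tau+j$ is at $w_{S_j}$: that iteration is a rise if $j\notin S$ and a fall if $j\in S$. In particular $\hat p_T(w^*)\to1$.

At every iteration, the limiting weights are carried by $N$ particles and are proportional to numbers $g_i\in[1,4]$. From $g_i^2\le5g_i-4$ we get
\[
\lim_{B\to\infty}\frac{\mathrm{ESS}_t}{N}\ge\frac{\bar g^2}{5\bar g-4}\ge\frac{16}{25}>\frac12,
\]
where $\bar g$ is the mean of the $g_i$.

There are $1+|S|$ falls in all, and $\hZ_2=\ell_1=1$, so $\hZ_T\sim2^{-1-|S|}\prod_{t=1}^{T-1}\ell_t$. Here $\ell_2=\ell_3=B^3$, $\ell_{i+3}\ge B^{i+3}$ for $1\le i\le k$, $\ell_{k+4}=\lambda(e_S)$, and $\ell_{\tau+j}=B^{H+1+|S_j|}$. Each $i\in S$ lies outside $[j]$ for exactly $i$ values of $j\ge0$, so
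\[
\sum_{j=0}^n|S_j|=\frac{n(n+1)}2+\sigma(S).
\]
The term $\sigma(S)$ cancels the one in $\lambda(e_S)$. Comparing with Eq.~\ref{eq:wstar}, and using $\Phi\le4^k$, we obtain
\[
\liminf_{B\to\infty}\frac{\hZ_T}{M_T(w^*)}\ge\frac{2^{-1-|S|}}{q(S)\Phi(S)}\ge\frac12\,4^{-k}\Big(\frac32\Big)^n .
\]
By Eq.~\ref{eq:post} and $n=T-k-6$,
\[
\liminf_{B\to\infty}\frac{\hZ_T}{\Z}\ge\frac\eta4\Big(\frac23\Big)^66^{-k}\Big(\frac32\Big)^T>\eta\,7^{-k}\Big(\frac32\Big)^T,
\]
because $k\ge100$. By Eq.~\ref{eq:fail}, for large $B$ each of the events (a) and (b) fails with probability at most $0.8\,N^2(2/3)^m$.

\medskip\noindent\textbf{Ergodicity.}
Finally, replace each $\K_t$ by $(1-h)\K_t+hp_t$, where $h=(2/3)^m/(10T)$. The new kernels are reversible and uniformly ergodic. A run with them can be coupled to agree with a run of the original kernels, except with probability at most $hNT\le0.1\,N^2(2/3)^m$. This proves the theorem.
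\end{proof}

\subsection*{A.6 Unbiasedness and Variance}

\begin{proof}[Proof of Theorem~\ref{thm:ups}]
For (a), condition on the constants $c_t$. The operators $\mathcal A_t$ are then non-random, so Eq.~\ref{eq:cond} gives $\E\,G_t(f)=\pi(f)$ by induction for all $f\ge0$. Apply this at $t=T-1$ to the positive and negative parts of $\Lk\varphi$.

For (b), let $\mathcal B_t$ be the set of functions $f$ for which $f/\gamma_t$ is bounded. Condition~\ref{c:bounded} gives $\mathcal B_t\subseteq\mathcal B_{t-1}$. Let $\bar{\mathcal A}_t$ be $\mathcal A_t$ with $\bar a_t$ in place of $a_t$; it maps $\mathcal B_t$ into itself. We show by induction that, for every $f\in\mathcal B_t$,
\begin{equation}\label{eq:clt}
\sqrt N(G_t-\pi)(f)\xrightarrow{d}\mathcal N(0,V_t(f)),\qquad
V_t(f)=V_{t-1}(\bar{\mathcal A}_tf)+\Var_{p_t}(f/\bar Q_t),
\end{equation}
with $V_1(f)=\Var_\pi(f)$. The case $t=1$ is the classical central limit theorem.

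Assume Eq.~\ref{eq:clt} at all times before $t$. Then $\hZ_s-\Z_s=O_P(N^{-1/2})$ for $s\le t$. Hence, both for PS and for UPS under Condition~\ref{c:pilot},
\[
\Delta:=\max_{s\le t}|\log(c_s/\Z_s)|=o_P(N^{-1/4}).
\]
Since $\pi(\mathcal A_tf)=\pi(f)$, we can write
\begin{align*}
(G_t-\pi)(f)={}&\big[G_t(f)-G_{t-1}(\mathcal A_tf)\big]+(G_{t-1}-\pi)(\bar{\mathcal A}_tf)\\
&+(G_{t-1}-\pi)(\mathcal A_tf-\bar{\mathcal A}_tf).
\end{align*}

\medskip\noindent\textbf{The third term.}
For bounded $g$, define $\Gamma g=\gamma_t\K_t(gf/\gamma_t)-gf$. Then $\mathcal A_tf-\bar{\mathcal A}_tf=\Gamma(a_t-\bar a_t)$, and $|\Gamma g|\le2\|g\|_\infty\|f/\gamma_t\|_\infty\gamma_t$. As a function of $(\log c_s)_{s\le t}$, the value $a_t(\theta)$ is a softmax coordinate, so its first and second derivatives are bounded uniformly in $\theta$. Taylor's theorem gives
\[
a_t-\bar a_t=\sum_{s\le t}\log(c_s/\Z_s)\,g_s+O(\Delta^2)
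\]
uniformly on $\Theta$, with bounded non-random functions $g_s$. The inductive hypothesis applies to each $\Gamma g_s$. The third term is therefore
\[
\Delta\,O_P(N^{-1/2})+O(\Delta^2)(\hZ_t+\Z_t)=o_P(N^{-1/2}).
\]

\medskip\noindent\textbf{The first two terms.}
Given $\F_{t-1}$, the first term is an average of $N$ independent, identically distributed, centred variables. They are bounded by $2\hZ_t\|f/\gamma_t\|_\infty$ and have variance $\hZ_t^2\Var_{\hat p_t\K_t}(a_tf/\gamma_t)$. For bounded $g$, the inductive hypothesis gives
\[
\hat p_t\K_t(g)=G_{t-1}(\gamma_t\K_tg)/\hZ_t\to p_t(g)
\]
in probability. Also $\|a_t-\bar a_t\|_\infty\to0$ in probability. The variance thus converges in probability to $v=\Var_{p_t}(f/\bar Q_t)$.

It follows that the conditional characteristic function of $\sqrt N$ times the first term converges in probability to that of $\mathcal N(0,v)$. The second term is $\F_{t-1}$-measurable, and $\sqrt N$ times it converges in distribution to $\mathcal N(0,V_{t-1}(\bar{\mathcal A}_tf))$. By bounded convergence, the characteristic function of the sum converges to the product of the two limits. This proves Eq.~\ref{eq:clt}. Taking $t=T-1$ and $f=\Lk\varphi$, and unrolling $V_t$ with Eq.~\ref{eq:back}, gives (b).
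\end{proof}

\end{document}
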